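\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\epsilon}
\newcommand{\pto}{\overset{p}{\to}}

\title{\bf A Short Proof of Estimation Consistency for\\ Distributional Super-Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional super-resolution fits a pre-additive noise model by minimizing an energy loss. Its main guarantee, Theorem~2 of Wen and Jiang (2026), asserts consistency for the index vector and the monotone link. We give a short proof based on order alone. Monotonicity turns the loss into a count of points in half-spaces, and it then recovers the index and the link by comparison of distribution functions. No quantiles, derivatives, densities or symmetry are needed. The theorem is false as printed: the link cannot be learned beyond the reach of the noise, the grid must become dense, and a very unbalanced grid needs many simulated noise draws. We prove the theorem with these three corrections and show by example that none can be omitted. The same argument covers continuous covariates.
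\end{abstract}

\section{Introduction}

4D Flow MRI measures blood velocity in vivo, but at low resolution. Networks that sharpen these images are trained mostly on simulated flow, so they must work outside their training domain. For this purpose \citet{wen} introduced distributional super-resolution (DSR), which adds noise to the input and minimizes an energy loss. Their theory concerns the model $Y=g\{\beta^\top(X+\eps)\}$ with $g$ increasing, and its main result, their Theorem~2, is that the fitted $\beta$ and $g$ are consistent.

That theorem is built around quantiles. It assumes a density bounded below, symmetric noise, a range condition on each coordinate axis, bi-Lipschitz links, and bounds on a matrix of derivatives of noise quantiles. We show that this apparatus can be removed. Our proof has two steps.
\begin{enumerate}
\item The energy loss is an integral over thresholds $t$. At a fixed $t$, a candidate $(h,b)$ enters only through the half-space $\{u:h(b^\top u)\le t\}$. A binomial variance and a count of half-spaces therefore show that the fitted distribution functions converge, however large the parameter space is.
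\item A wrong index puts two covariate values in the wrong stochastic order. With the right index, a wrong value of the link moves probability across an interval of thresholds. The first step excludes both.
\end{enumerate}

Our statement is not word for word that of Wen and Jiang, because theirs cannot be proved. Most visibly, it claims $\wh g(z)\pto g(z)$ for every real $z$, although bounded covariates and bounded noise evaluate $g$ only on a bounded interval. We prove convergence on that whole interval, and on all of $\R$ when the link class determines $g$ from it. We also make explicit two requirements on the design, without which $\wh\beta$ can be inconsistent.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} states the results and compares the hypotheses, and Section~\ref{sec:discussion} discusses limitations. Appendix~\ref{app:main} contains the whole proof of the theorem. Appendix~\ref{app:extra} treats continuous covariates and the counterexamples.

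\section{Related Works}\label{sec:related}

\textbf{Pre-additive noise models} were fitted with the energy loss by \citet{shen}, under the name engression. For one covariate and uniformly Lipschitz monotone links, they prove consistency on a range that exceeds the training support by an amount depending on the noise. \citet{wen} treat several covariates. Their proof is in a supplement that we have not seen, so our comparison with it rests on their main text. Like them, we start from the relation between the energy loss and the Cram\'er distance \citep{baringhaus,gneiting}. \citet{sola} prove identifiability for sums of pre-additive ridge functions.

\medskip\noindent
\textbf{Error bounds for energy-loss estimators} with neural generators are given by \citet{chai}, \citet{huang}, \citet{chen} and \citet{tan}. They concern the fitted conditional law rather than an index and a link. Chai, Fan and Gu show that two noise draws suffice in their setting, and Tan, Li and Xue quantify the gain from more draws.

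\medskip\noindent
\textbf{Monotone single index models} supply the closest proof strategy. \citet{bdj} and \citet{bhl} first prove convergence of the fitted regression or distribution functions, and then separate index from link along subsequences. We borrow this plan. They obtain rates through bracketing entropy, whereas we need only the classical counting argument of \citet{vc} and the pairing device of \citet{hoeffding}. The idea that order determines the index is also old; see \citet{han}.

\section{Model and Theoretic Results}\label{sec:model}

\subsection{The model and the estimator}

Let $\cX=\prod_{j=1}^d[-k_j,k_j]$ with all $k_j>0$. We observe
\[
Y_i=g\{\beta^\top(X_i+\eps_i)\},\qquad X_i\in\cX,\quad i=1,\dots,n,
\]
where $\beta_1=1$, $g$ belongs to a class $\cG$, and the $\eps_i$ are independent copies of a vector $\eps$, independent of the covariates. Further independent copies $\eps_{ij}$, $j\le m$, are simulated, where $m\ge2$ may depend on $n$. A candidate is a pair $\theta=(h,b)\in\cG\times\R^d$ with $b_1=1$. With $Z_{ij}=h\{b^\top(X_i+\eps_{ij})\}$, its loss is
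\begin{equation}\label{eq:loss}
\cL(\theta)=\frac1{nm}\sum_{i,j}|Y_i-Z_{ij}|-\frac1{2nm(m-1)}\sum_{i,j,j'}|Z_{ij}-Z_{ij'}|.
\end{equation}
We also allow $m=\infty$, meaning that \eqref{eq:loss} is replaced by its expectation over the simulated noise. This is the exact Cram\'er loss. The estimator $\wh\theta=(\wh g,\wh\beta)$ is a measurable minimizer of $\cL$. We use only that $\cL(\wh\theta)\le\cL(\theta_0)$, where $\theta_0=(g,\beta)$.

The model evaluates $g$ only on the closure $\bar J$ of the open set
\[
J=(-a,a)+\operatorname{supp}(\beta^\top\eps),\qquad a=\sum_{j=1}^d k_j|\beta_j|.
\]

\subsection{Consistency of the finite-sample estimator}

\begin{theorem}[Estimation consistency]\label{thm}
Assume the following conditions.
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item\label{A1} The members of $\cG$ are nondecreasing. The true link $g$ is continuous, strictly increasing, and bounded on $J$.
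\item\label{A2} The covariates take the values $x_1,\dots,x_K$, with multiplicities $n_1,\dots,n_K$ whose minimum is $n_{\min}$. As $n\to\infty$, $K/n_{\min}\to0$ and $d_K:=\sup_{x\in\cX}\min_k\|x-x_k\|_2\to0$.
\item\label{A3} Either $m=\infty$, or $n\log(nm)/(m\,n_{\min}^2)\to0$.
\end{enumerate}
For random covariates these limits need only hold in probability. Then
\[
\|\wh\beta-\beta\|_2\pto0,\qquad |\wh g(z)-g(z)|\pto0\quad\text{for every }z\in J.
\]
If the members of $\cG$ share a Lipschitz constant, $\wh g$ converges uniformly on compact subsets of $\bar J$. If in addition $g$ is the only pointwise limit of members of $\cG$ that equals $g$ on $J$, then $\wh g(z)\pto g(z)$ for every $z\in\R$.
\end{theorem}

\begin{remark}
Besides a bounded response with density bounded below, \citet{wen} assume (C1) symmetric bounded noise, (C2) the range condition, (C3) bi-Lipschitz links, (C4) a grid design, and (C5) the matrix bounds.

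Their (C1) and (C3) imply \ref{A1}. Their conditions also give $J=(-a-r,a+r)$, where $r=\max\operatorname{supp}(\beta^\top\eps)$. Indeed, the support has end points $\pm r$ and a point in between, and (C2) forces $r\le a$, so all its gaps are shorter than $2a$.

Their (C4) includes $n_{\min}\to\infty$ and $K=O(\log n_{\min})$, whence $K/n_{\min}\to0$. It also asks that both $d_K$ and the diameter of the grid be $O(K^{-1})$. Literally, this is impossible if $K\to\infty$, and it is insufficient if $K$ is bounded, by Proposition~\ref{prop}(ii) below. We keep its evident intent, $d_K\to0$, and require no rate.

Wen and Jiang put no condition on $m$, and they identify their loss with the Cram\'er loss. For that loss \ref{A3} is no restriction. Given \ref{A2}, it also holds whenever $m\ge n\log n$. It holds for every $m\ge2$ if the covariates are drawn independently from $K=O(\log n)$ grid points with comparable probabilities, since $n_{\min}$ is then of order $n/K$.
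\end{remark}

Wen and Jiang expected that the grid could be replaced by a continuous design. Our proof confirms this.

\begin{corollary}[General designs]\label{cor}
Let the $X_i$ be i.i.d.\ from a fixed distribution with support $\cX$. Then the conclusions of Theorem~\ref{thm} hold under \ref{A1} alone, for any integers $m=m_n\ge2$.
\end{corollary}

\subsection{Necessity of the corrections}

Take $\cX=[-2,2]^3$, $\beta=(1,1,1)^\top$, $g(z)=z$, and $\eps$ uniform on the unit sphere. Then $b^\top\eps$ is uniform on $[-\|b\|_2,\|b\|_2]$, so the response is bounded and has a constant conditional density on its support. Condition (C1) holds, and (C2) holds at the origin because $\sqrt3\le2$. The matrix in (C5) has columns $(2\alpha_s-1)b/\|b\|_2-(\sum_jb_j)^{-1}\mathbf 1$. For distinct levels $\alpha_s$, its norm is positive and continuous wherever it is defined. Thus the example meets the regularity conditions of Wen and Jiang.

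\begin{proposition}[Counterexamples]\label{prop}
In this example the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\cG$ consist of the functions with derivative in $[1/2,2]$, and let $z\notin\bar J$. Whatever the design, no estimator of the link at $z$ is consistent for every true link in $\cG$.
\item If $K=1$ and $x_1=0$, no estimator of the index is consistent under both $\beta$ and $\beta'=(1,-1,1)^\top$.
\item Let $\cG=\{g\}$, $m=2$ and $0<\gamma<1/2$. There are i.i.d.\ grid designs with $K=\lceil\log n\rceil$, $d_K\to0$ and $n_{\min}/n^\gamma\pto1$ for which the minimizer $\wh\beta$ is inconsistent.
\end{enumerate}
\end{proposition}

\section{Conclusion, limitation and discussion}\label{sec:discussion}

Consistency of DSR is a consequence of monotonicity. The fitted links need not be continuous or bounded, and the index need not lie in a compact set. The argument also shows how far the method extrapolates: it learns the link wherever the noise carries the index, and in general nowhere else.

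We obtain no rate for $\wh\beta$ or $\wh g$, and the original theorem claims none. For $m=2$, condition \ref{A3} asks that $n_{\min}$ grow faster than $\sqrt{n\log n}$. Proposition~\ref{prop}(iii) shows that the exponent $1/2$ is right, but we do not claim that the logarithm is needed. Like the original theorem, ours concerns a scalar outcome and does not cover the multivariate network used for images.

\appendix

\section{Proof of Theorem~\ref{thm}}\label{app:main}

Choose $B$ with $|g|\le B$ on $\bar J$, and let $\|\cdot\|$ be the norm of $L^2[-B,B]$. Write
\[
F_\theta(t\mid x)=P[h\{b^\top(x+\eps)\}\le t],\qquad F=F_{\theta_0},
\]
where the probability is over $\eps$ only.

We use two textbook facts \citep[Chapters 3 and 4]{devroye}. First, half-spaces cut at most $(M+1)^{d+1}$ subsets out of $M$ points in $\R^d$. Here half-spaces may be open or closed, and include $\emptyset$ and $\R^d$. Second, let $W_1,\dots,W_N$ be independent, and let $f$ range over a class of $\{0,1\}$-valued functions with at most $S$ distinct restrictions to any $N$ points. Then
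\begin{equation}\label{eq:vc}
E\sup_f\Big|\frac1N\sum_{l=1}^N\{f(W_l)-Ef(W_l)\}\Big|\le\sqrt{8\log(2S)/N}.
\end{equation}
The usual proof does not need identical distributions. Symmetrization with independent signs $\sigma_l$ bounds the left side by $(2/N)E\sup_f|\sum_l\sigma_lf(W_l)|$. Given the $W_l$, this supremum is the maximum of at most $2S$ variables with moment generating functions at most $e^{N\lambda^2/2}$. By Jensen's inequality its mean is at most $\sqrt{2N\log(2S)}$. Our suprema are measurable, since they can be restricted to rational half-spaces.

\begin{lemma}[Fitted distributions]\label{lem:fit}
Under \ref{A1}, for fixed covariates,
\[
E\sum_{k=1}^Kn_k\|F_{\wh\theta}(\cdot\mid x_k)-F(\cdot\mid x_k)\|^2\le2BK+8Bn\rho,
\]
where $\rho=C_d\sqrt{\log(nm)/(nm)}$ with $C_d$ depending only on $d$, and $\rho=0$ if $m=\infty$.
\end{lemma}

\begin{proof}
Let $m<\infty$. The identities $|y-z|=\int\{I(z\le t)-I(y\le t)\}^2dt$ and $p^2+q^2-(p-q)^2=2pq$ give $\cL=\int\cL_t\,dt$, where
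\begin{equation}\label{eq:slice}
\cL_t(\theta)=\frac1{nm(m-1)}\sum_i\sum_{j\ne j'}\{I(Z_{ij}\le t)-I(Y_i\le t)\}\{I(Z_{ij'}\le t)-I(Y_i\le t)\}.
\end{equation}
Each summand is $0$ or $1$, and $\cL_t(\theta_0)=0$ for $|t|>B$. Hence
\begin{equation}\label{eq:basic}
\int_{-B}^B\cL_t(\wh\theta)\,dt\le\cL(\wh\theta)\le\cL(\theta_0)=\int_{-B}^B\cL_t(\theta_0)\,dt.
\end{equation}
Let $\wt F_k$ be the empirical distribution function of the responses at $x_k$. The mean of $\cL_t(\theta)$ over the simulated noise is
\begin{equation}\label{eq:mean}
\bar\cL_t(\theta)=\frac1n\sum_i\{F_\theta(t\mid X_i)-I(Y_i\le t)\}^2=\sum_k\frac{n_k}n\{F_\theta(t\mid x_k)-\wt F_k(t)\}^2+c_t,
\end{equation}
with $c_t$ free of $\theta$.

Since $h$ is nondecreasing, $H=\{u:h(b^\top u)\le t\}$ is a half-space. A summand of \eqref{eq:slice} is the value of
\[
f_H(y,u,u')=\{I(u\in H)-y\}\{I(u'\in H)-y\}
\]
at $(I(Y_i\le t),X_i+\eps_{ij},X_i+\eps_{ij'})$. Let $\Delta_t$ be the supremum of $|\cL_t-\bar\cL_t|$ over all half-spaces $H$. Condition on the responses, and keep only $\lfloor m/2\rfloor$ disjoint pairs $(j,j')$. The average of the retained summands has mean $\bar\cL_t$ and consists of $N=n\lfloor m/2\rfloor$ independent terms, so \eqref{eq:vc} applies with $S=(2N+1)^{d+1}$. Averaging over all choices of the pairs gives back $\cL_t$. Therefore $E\Delta_t\le\rho$. If $m=\infty$, put $\cL_t=\bar\cL_t$; then \eqref{eq:basic} still holds and $\Delta_t=0$.

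By \eqref{eq:basic} and \eqref{eq:mean},
\[
\sum_kn_k\|F_{\wh\theta}(\cdot\mid x_k)-\wt F_k\|^2\le V+2n\int_{-B}^B\Delta_t\,dt,\qquad V:=\sum_kn_k\|F(\cdot\mid x_k)-\wt F_k\|^2.
\]
As $\|p+q\|^2\le2\|p\|^2+2\|q\|^2$, the sum in the lemma is at most $4V+4n\int_{-B}^B\Delta_t\,dt$. Finally, $\wt F_k(t)$ has mean $F(t\mid x_k)$ and variance at most $1/(4n_k)$, so $EV\le BK/2$.
\end{proof}

\begin{lemma}[Index and link]\label{lem:order}
Assume \ref{A1}, and let $\theta_n=(h_n,b_n)$ be a deterministic sequence of candidates. Suppose that for every $x\in\cX$ there are points $x^{(n)}\to x$ with
\begin{equation}\label{eq:conv}
\|F_{\theta_n}(\cdot\mid x^{(n)})-F(\cdot\mid x)\|\to0.
\end{equation}
Then $b_n\to\beta$, and $h_n(z)\to g(z)$ for every $z\in J$.
\end{lemma}

\begin{proof}
\emph{The index.} Suppose that $b_n/\|b_n\|_2$ has a limit point $u$ different from $v=\beta/\|\beta\|_2$. A small positive multiple $x$ of $v-u$ lies in $\cX$ and satisfies $u^\top x<0<\beta^\top x$. Take $x^{(n)}\to x$ and $w^{(n)}\to0$ as in \eqref{eq:conv}. For infinitely many $n$ we have $b_n^\top x^{(n)}<b_n^\top w^{(n)}$, and so $F_{\theta_n}(\cdot\mid x^{(n)})\ge F_{\theta_n}(\cdot\mid w^{(n)})$. Thus $F(\cdot\mid x)\ge F(\cdot\mid0)$ almost everywhere on $[-B,B]$. This contradicts
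\[
\int_{-B}^B\{F(t\mid0)-F(t\mid x)\}\,dt=E\{g(\beta^\top x+\beta^\top\eps)-g(\beta^\top\eps)\}>0.
\]
Hence $b_n/\|b_n\|_2\to v$. Dividing by the first coordinate gives $b_n\to\beta$.

\emph{The link.} Let $\delta>0$ satisfy $[z-2\delta,z+2\delta]\subset J$. Choose $x\in\cX$ such that $z+\delta/2$ is in the support of $U=\beta^\top(x+\eps)$. Since $U_n=b_n^\top(x^{(n)}+\eps)\to U$,
\[
\limsup_nP(U_n\le z)\le P(U\le z)<P(U\le z+\delta).
\]
If $h_n(z)>g(z+2\delta)$, then for all $t\in[g(z+\delta),g(z+2\delta)]$,
\[
F_{\theta_n}(t\mid x^{(n)})\le P(U_n\le z),\qquad F(t\mid x)\ge P(U\le z+\delta).
\]
This interval has positive length and lies in $[-B,B]$, so \eqref{eq:conv} allows only finitely many such $n$.

Likewise, choose $x$ with $z-\delta/2$ in the support of $U$, so that $\liminf_nP(U_n<z)>P(U\le z-\delta)$. If $h_n(z)<g(z-2\delta)$, then $F_{\theta_n}(t\mid x^{(n)})\ge P(U_n<z)$ and $F(t\mid x)\le P(U\le z-\delta)$ on $[g(z-2\delta),g(z-\delta)]$. Again there are only finitely many such $n$. So $g(z-2\delta)\le h_n(z)\le g(z+2\delta)$ eventually, and we let $\delta\to0$.
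\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
By \ref{A2} and \ref{A3}, $(K+n\rho)/n_{\min}\to0$. Lemma~\ref{lem:fit} and Markov's inequality, applied given the covariates, yield
\[
D_n:=d_K+\max_k\|F_{\wh\theta}(\cdot\mid x_k)-F(\cdot\mid x_k)\|\pto0.
\]
Every subsequence has a further subsequence along which $D_n\to0$ almost surely. It suffices to prove the conclusions along the latter, at each outcome where $D_n\to0$.

For $x\in\cX$, let $x^{(n)}$ be a nearest grid point, so that $x^{(n)}\to x$. As $g$ is continuous, $F(t\mid x^{(n)})\to F(t\mid x)$ for all but countably many $t$, and hence in norm. Thus $\wh\theta$ satisfies \eqref{eq:conv}, and Lemma~\ref{lem:order} gives $\wh\beta\to\beta$ and $\wh g\to g$ on $J$.

If there is a common Lipschitz constant, the Arzel\`a--Ascoli theorem makes the sequence $\wh g$ relatively compact for locally uniform convergence. Each limit point equals $g$ on $\bar J$, which gives the last two assertions.
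\end{proof}

\section{Proofs of the Complementary Results}\label{app:extra}

\begin{proof}[Proof of Corollary~\ref{cor}]
For fixed $j\ne j'$, the $n$ triples $(I(Y_i\le t),X_i+\eps_{ij},X_i+\eps_{ij'})$ are i.i.d. Applying \eqref{eq:vc} to the functions $f_H$ and averaging over $(j,j')$ gives $E\sup_H|\cL_t-E\cL_t|=O(\sqrt{\log n/n})$, uniformly in $t$. By the first expression in \eqref{eq:mean},
\[
E\cL_t(\theta)-E\cL_t(\theta_0)=E\{F_\theta(t\mid X)-F(t\mid X)\}^2.
\]
Hence \eqref{eq:basic} gives $E\int\|F_{\wh\theta}(\cdot\mid x)-F(\cdot\mid x)\|^2dP_X(x)\to0$.

Every subsequence therefore has a further subsequence along which, almost surely, the integrand tends to zero for $P_X$-almost every $x$. Such points are dense in $\cX$. For any $x\in\cX$, let $x^{(n)}$ approach $x$ slowly enough through them that the integrand at $x^{(n)}$ tends to zero. The proof now ends as that of Theorem~\ref{thm}.
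\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
(i) Let $\phi$ be differentiable, zero on $\bar J$ and positive elsewhere, with $|\phi'|\le1/2$. The links $g$ and $g+\phi$ lie in $\cG$, generate the same data, and differ at $z$.

(ii) The variables $\beta^\top\eps$ and $\beta'^\top\eps$ have the same law.

(iii) Take grids with $K=\lceil\log n\rceil$ points that contain $0$ and become dense. Give each nonzero point probability $n^{\gamma-1}$, and give $0$ the remaining probability. Chebyshev's inequality and a union bound show that $n_{\min}/n^\gamma\pto1$ and that $o_p(\sqrt n)$ covariates are nonzero. The loss is nonnegative, continuous and piecewise linear in $b$, so a minimizer exists. Put
\[
\ell_i(b)=\tfrac12\big(|\beta^\top\eps_i-b^\top\eps_{i1}|+|\beta^\top\eps_i-b^\top\eps_{i2}|-|b^\top\eps_{i1}-b^\top\eps_{i2}|\big),\qquad T(b)=\sum_{i=1}^n\ell_i(b).
\]
Then $n\cL(g,b)=T(b)+o_p(\sqrt n)$, uniformly for bounded $b$. By \eqref{eq:mean}, $R(b)=E\ell_1(b)$ equals $\int\{F_{(g,b)}(t\mid0)-F(t\mid0)\}^2dt$ plus a constant. It is therefore minimal at both $\beta$ and $\beta'$.

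Suppose that $\wh\beta\pto\beta$. For bounded i.i.d.\ summands that are uniformly Lipschitz in a bounded Euclidean parameter, the centred sums at a consistent estimator and at its limit differ by $o_p(\sqrt n)$ \citep[Example 19.7 and Lemma 19.24]{vdv}. Thus
\[
T(\wh\beta)-T(\beta)=n\{R(\wh\beta)-R(\beta)\}+o_p(\sqrt n)\ge o_p(\sqrt n).
\]
Minimality gives $T(\wh\beta)\le T(\beta')+o_p(\sqrt n)$, so $T(\beta)-T(\beta')\le o_p(\sqrt n)$.

The differences $\ell_i(\beta)-\ell_i(\beta')$ are i.i.d., bounded and centred. Their variance is positive, because they are continuous in the noise and equal $-2$ at the support point $\eps_i=\eps_{i1}=\eps_{i2}=(0,1,0)^\top$. The last inequality therefore contradicts the central limit theorem.
\end{proof}

\end{document}
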